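# The continuous-time limit of the cone construction of subsolutions for controlled diffusions on the torus

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fischer's cone construction builds subsolutions of a discrete-time control problem by placing cones along simulated trajectories. We determine what the procedure becomes when the time step $h$ of a discretized diffusion tends to zero. The setting is a torus of dimension $d\ge2$ with additive Brownian noise, drift affine and costs quadratic in the control, smooth data, and a positive initial density. If trajectories are counted in units of $h^{-(d+1)}$ and each iteration uses $o(h^{-d})$ of them, then the subsolutions and the state densities converge almost surely. The limit solves an explicit Hamilton-Jacobi-Bellman equation with two time variables, coupled to a Fokker-Planck equation. This system is shown to have exactly one solution.

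**AMS subject classifications:** 49L25, 60F15, 90C39, 93E20.

**Key words and phrases:** stochastic optimal control, subsolution, cone construction, hydrodynamic limit, viscosity solution, forward-backward system.

## 1 Introduction

This article identifies a continuous-time limit of the procedure of Fischer (2011). Each iteration of that procedure simulates $M$ trajectories under the policy induced by the current subsolution. It then raises the subsolution, backward in time, by placing a cone at each visited state.

Fischer proves convergence to the minimal costs for a fixed discrete-time problem. For discretized diffusions he also shows that the slopes of the cones converge, as $h\to0$, to a finite function $L(t)$. We ask whether the procedure itself has a limit. It cannot be carried over literally, because the tip of a cone violates the subsolution inequality of a non-degenerate second-order equation.

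We answer the question for the control-affine problems with quadratic control costs described in Section 2. They are posed on a torus of dimension $d\ge2$ and have a positive initial density. Let $\tau$ be $h^{d+1}$ times the number of trajectories used so far, and let $M=o(h^{-d})$. We show that the subsolutions and the state densities converge almost surely to the unique solution $(w,m)(\tau,t,x)$ of

$$
\begin{aligned}
\partial_tw+\tfrac12\Delta w+H(t,x,\nabla w)&=c_d\,\sqrt{L(t)^2-|\nabla w|^2}\;\Big(\frac{\partial_\tau w}{L(t)\,m}\Big)^{\frac1{d+1}},\\
\partial_tm-\tfrac12\Delta m+\operatorname{div}\big(m\,\nabla_pH(t,x,\nabla w)\big)&=0 .
\end{aligned}\tag{1}
$$

Here $H$ is the Hamiltonian and $c_d$ is an explicit constant. The system describes the whole run of the algorithm, from the initial subsolution at $\tau=0$ to the value function at $\tau=\infty$. For a strict initial subsolution, the limiting lower bound has an error of exact order $\tau^{-1/d}$, while the induced policy is optimal to within $O(\tau^{-2/d})$.

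Fischer suggests that using several trajectories per iteration might speed up convergence for the same total number of trajectories. In our limit it has no effect if $M=o(h^{-d})$, whereas a single iteration suffices if $M\gg h^{-d}\log(1/h)$.

The cone construction is related to real-time dynamic programming (Barto et al., 1995) and to stochastic Lipschitz dynamic programming (Ahmed et al., 2022). Complexity bounds for methods of this kind are given in Zhang and Sun (2022) and Forcier and Leclère (2023). The closest result is due to Leclère (2026), who obtains bounds polynomial in the horizon for randomly sampled trajectories. In our scaling, his estimate allows $O((\varepsilon h)^{-(d+1)})$ iterations with a gap above $\varepsilon$, so the time scale $h^{-(d+1)}$ already appears there as an upper bound. These works bound iteration counts. We know of no earlier description of the iterates of such a method by a limit equation.

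Hamilton-Jacobi limits are known for random growth and sorting (Seppäläinen, 2000; Calder et al., 2014). There the random input is prescribed, whereas here its law depends on the whole growing surface. We use the monotone scheme method of Barles and Souganidis (1991), with the local error given by the vacancy probabilities of a Johnson-Mehl model (cf. Møller, 1992).

The main difficulty is uniqueness. System (1) has the forward-backward form of a mean field game (Lasry and Lions, 2007), and our estimate for the dependence of $m$ on $w$ is only log-Lipschitz. We use a regularizing effect of homogeneity, an idea that goes back to Bénilan and Crandall (1981), to show that solutions are almost Lipschitz in $\tau$. This suffices for an Osgood argument of the kind used by Yudovich (1963).

Section 2 specifies the control problems, and Section 3 the scheme and the limit system. Uniqueness is proved in Section 4 and convergence in Section 5. Section 6 gives consequences and limitations. The appendices contain the density estimates and a law of large numbers for cones.

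## 2 The class of control problems

Let $d\ge2$ and $\mathbb T\doteq\mathbb R^d/\mathbb Z^d$, with distance $\rho$. Functions on $\mathbb T$ are identified with periodic functions on $\mathbb R^d$, and $\|\cdot\|$ is the supremum norm. Write $g_s$ for the density of $N(0,sI)$, and $P_s\varphi\doteq g_s*\varphi$. Positive constants $c,C$ may change from line to line and do not depend on $h$.

Let $B$ be a $d\times d_1$ matrix. The dynamics and the costs to be minimized are

$$
dX=\big(b(t,X)+B\gamma(t)\big)dt+dW,\qquad \mathbf E\Big[\int_0^T\big(f(t,X)+\tfrac12|\gamma(t)|^2\big)dt+F(X(T))\Big],
$$

where $\gamma(t)\in\Gamma$. The following assumptions are in force throughout.

**(A1)** The functions $b,f,F$ are smooth and $f,F\ge0$. The numbers $L_b,L_f$ are Lipschitz constants of $b,f$ in $x$, and $L_F>\|\nabla F\|$. We define $L(t)$ by $-L'=L_f+L_bL$, $L(T)=L_F$.

**(A2)** The action space $\Gamma$ is a closed ball about $0\in\mathbb R^{d_1}$ of radius at least $|B|L(0)$.

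**(A3)** The initial state has a strictly positive Lipschitz density $m^\circ$.

For $|p|\le L(0)$ the Hamiltonian is $H(t,x,p)\doteq f+b\cdot p-\frac12|B^{\mathsf T}p|^2$. Set

$$\mathcal R\varphi\doteq\partial_t\varphi+\tfrac12\Delta\varphi+H(t,x,\nabla\varphi).$$

The value function $V$ is of class $C^{1,2}$ (Fleming and Rishel, 1975, Ch. VI). Using the same control and noise from two initial states shows that $|\nabla V|<L(t)$. Hence $\mathcal RV=0$.

For $h=T/N$, the one-step Bellman operators of the Euler discretization are

$$\mathcal L_j\varphi(x)\doteq\min_{\gamma\in\Gamma}\Big\{hf(jh,x)+\tfrac h2|\gamma|^2+P_h\varphi\big(x+hb(jh,x)+hB\gamma\big)\Big\}.$$

Put $L_N\doteq L_F$ and $L_j\doteq hL_f+(1+hL_b)L_{j+1}$. Then $L_j\le L(jh)\le L_j+Ch$, and $\mathcal L_j$ maps $L_{j+1}$-Lipschitz functions to $L_j$-Lipschitz functions.

If $\varphi$ is $L(0)$-Lipschitz, then $\|D^2P_h\varphi\|\le Ch^{-1/2}$, so the expression in braces is strictly convex in $\gamma$ for small $h$. Its unconstrained minimizer satisfies $\gamma=-B^{\mathsf T}\nabla P_h\varphi(x+hb+hB\gamma)$ and therefore lies in $\Gamma$. Consequently

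$$\gamma=-B^{\mathsf T}\nabla P_h\varphi(x)+O(\sqrt h),\qquad \mathcal L_j\varphi=P_h\varphi+hH(jh,\cdot,\nabla P_h\varphi)+O(h^{3/2}).\tag{2}$$

A *discrete subsolution* is a sequence $(u_j)_{j=0}^N$ with $u_N\le F$ and $u_j\le\mathcal L_ju_{j+1}$. Its *induced policy* uses the minimizers in $\mathcal L_ju_{j+1}$. The last assumption concerns the starting point of the scheme.

**(A4)** The function $w^\circ$ is smooth on $[0,T]\times\mathbb T$, with $w^\circ(T,\cdot)=F$ and $|\nabla w^\circ|<L(t)$. For small $h$, $(w^\circ(jh,\cdot))_j$ is a discrete subsolution.

One can always take $w^\circ=F-K(T-t)$ with $K$ large. If $F=0$, one can take $w^\circ=0$.

## 3 The scheme and the limit system

Let $M=M(h)\ge1$ and $w^0_j\doteq w^\circ(jh,\cdot)$. Iteration $n\ge1$ of the full cone construction has two parts.

a) Simulate $M$ conditionally independent trajectories $(X^{i,n}_j)_j$ of the Euler scheme, with initial density $m^\circ$, under the policy induced by $w^{n-1}$.

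b) Keep $w^n_N=F$. For $j=N-1,\dots,0$ set $v^n_j\doteq\mathcal L_jw^n_{j+1}$ and
$$w^n_j\doteq\max\Big\{w^{n-1}_j,\ \max_{i\le M}\big[v^n_j(X_j^{i,n})-L_j\,\rho(X_j^{i,n},\cdot)\big]\Big\}.$$

The random initial state fits Fischer's framework after one uncontrolled step is prepended. For $n\le0$ put $w^n\doteq w^0$ and $v^n_j\doteq\mathcal L_jw^0_{j+1}$.

For small $h$, the functions $w^n_j$ and $v^n_j$ are $L_j$-Lipschitz and non-decreasing in $n$. Every cone placed so far therefore lies below $v^n_j$, so $w^n_j\le v^n_j$ and $w^n$ is a discrete subsolution (Fischer, 2011, Proposition 1). Together with (2), this gives

$$w^0_j\le w^n_j\le F+C(T-jh),\qquad w^n_j\le P_hw^n_{j+1}+Ch,\qquad\|v^n_j-w^n_{j+1}\|\le C\sqrt h.\tag{3}$$

Let $m^n_j$ be the density of the state at step $j$ under the policy induced by $w^n$. Set $\tau_n\doteq nMh^{d+1}$.

We now give a meaning to (1). Let $u(t,x)$ be measurable and $L(0)$-Lipschitz in $x$. Denote by $\mathfrak m[u]$ the density of the diffusion with drift $\beta=b-BB^{\mathsf T}\nabla u$ and initial density $m^\circ$. It is the unique bounded solution of

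$$m(t)=P_tm^\circ-\int_0^t\operatorname{div}P_{t-s}\big(\beta(s)m(s)\big)\,ds,\tag{4}$$

and it is continuous. The fundamental solution of $\partial_tm=\frac12\Delta m-\operatorname{div}(\beta m)$ has two-sided Gaussian bounds depending only on $d$, $T$ and a bound for $\|\beta\|$ (Aronson, 1968). Hence there is $C_0$ such that, for all such $u$,

$$C_0^{-1}\le\mathfrak m[u]\le C_0.\tag{5}$$

The next two lemmas are proved in Appendix A.

**Lemma 1.** *There is $C_1$ such that $\|u-u'\|\le r\le\frac12$ implies*
$$\|\log\mathfrak m[u]-\log\mathfrak m[u']\|\le\Lambda(r)\doteq C_1r\log(1/r).$$

**Lemma 2.** *The densities of the Euler scheme are bounded uniformly in $h$ and in the feedback policy. Let $u^h$ be uniformly bounded discrete subsolutions with $u^h_j$ $L_j$-Lipschitz. Suppose that their piecewise constant interpolations converge to $u$ in $L^1([0,T]\times\mathbb T)$. Then the interpolations of $\nabla P_hu^h_{j+1}$ converge to $\nabla u$ in $L^1$, and the densities under the induced policies converge uniformly to $\mathfrak m[u]$.*

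Let $\omega_d$ be the volume of the unit ball, and define

$$\theta\doteq\frac1{d+1},\qquad c_d\doteq\Big(\frac{d+1}{\omega_d}\Big)^\theta\int_0^\infty e^{-y^{d+1}}dy,\qquad G(t,p,q,\mu)\doteq c_d\sqrt{L(t)^2-|p|^2}\,\Big(\frac q{L(t)\mu}\Big)^\theta.$$

Call a bounded function $u(\tau,t,x)$ on $\mathbb R\times[0,T]\times\mathbb T$ *admissible* if it is non-decreasing in $\tau$ and $L(t)$-Lipschitz in $x$, equals $w^\circ$ for $\tau\le0$, and equals $F$ for $t=T$. We write $u(\tau)$ for $u(\tau,\cdot,\cdot)$. *Test functions* have continuous derivatives $\partial_\tau\varphi,\partial_t\varphi,\nabla\varphi,D^2\varphi$. Local extrema are taken relative to the domain, so $t=0$ is allowed.

**Definition 1.** Let $m(\tau,t,x)$ be continuous with values in $[C_0^{-1},C_0]$. An upper semicontinuous admissible $u$ is a *viscosity subsolution for $m$* if

$$\mathcal R\varphi\ge G(t,\nabla\varphi,\partial_\tau\varphi,m)\tag{6}$$

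at every local maximum of $u-\varphi$ with $\tau>0$ and $t<T$, for every test function $\varphi$. *Viscosity supersolutions* are lower semicontinuous and admissible, and satisfy the reverse inequality at local minima. A *solution of* (1) is a continuous admissible $w$ that is both, for $m(\tau)=\mathfrak m[w(\tau)]$.

At these extrema $\partial_\tau\varphi\ge0$ and $|\nabla\varphi|\le L(t)$, so $G$ is defined.

## 4 Uniqueness for the limit system

**Lemma 3.** *Let $u$ be bounded and upper semicontinuous, with $u=F$ for $t=T$. Suppose that (6) holds, with a constant $\bar\mu$ in place of $m$, at all local maxima of $u-\varphi$ with $\tau>\sigma$ and $t<T$. Let $\psi(t,x)$ be smooth, with $\psi\ge u(\sigma)$ and $|\nabla\psi|\le L(t)-\delta$ for some $\delta>0$. Then $u(\tau)\le\psi+K(\tau-\sigma)$ for $\tau\ge\sigma$, where $K$ depends only on the data, $\delta$, $\bar\mu$ and $\sup\mathcal R\psi$.*

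*Proof.* Choose $K>0$ such that $G(t,\nabla\psi,K,\bar\mu)>\mathcal R\psi$ everywhere. A positive maximum of $u-\psi-K(\tau-\sigma)$ over $\tau\ge\sigma$ would have $\tau>\sigma$ and $t<T$, contradicting (6). □

In particular, every solution satisfies $w(\tau)\le w^\circ+C\tau$ for $\tau\ge0$.

The next estimate is the central one. It says that a relative perturbation $\varepsilon$ of the density changes the solution by at most a multiple of $\varepsilon$ times its local oscillation in $\tau$.

**Lemma 4.** *Let $u$ be a viscosity subsolution for $m$, and $u'$ a viscosity supersolution for $m'$. Let $a,a'\ge0$, $s>0$, $\lambda\in(0,1]$ and $\varepsilon\in(0,\frac12]$. Suppose that*
$$m(a+\sigma)\le\lambda e^{\varepsilon/5}\,m'(a'+\lambda\sigma)\qquad\text{for }0\le\sigma\le s.$$
*Put $\Omega\doteq s+\|u'(a'+s)-u'(a'-s)\|$. Then, with $C$ depending only on the data,*
$$u(a+\sigma)-u'(a'+\lambda\sigma)\le\sup\big(u(a)-u'(a')\big)+C\varepsilon\Omega\qquad\text{for }0\le\sigma<s.$$

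*Proof.* At every local minimum of $u'-\varphi$ with $t<T$, whatever the sign of $\tau$, we have

$$\mathcal R\varphi\le C\sqrt{L^2-|\nabla\varphi|^2}\,(1+\partial_\tau\varphi)^\theta.\tag{7}$$

For $\tau>0$ this follows from the definition. For $\tau\le0$ we have $\nabla\varphi=\nabla w^\circ$ and $\mathcal R\varphi\le\mathcal Rw^\circ$, so it follows from (A4).

Write $y=(t,x)$. Let $\delta,\kappa>0$, and let $K$ be a constant to be chosen. For $\sigma_1\in[0,s)$, $\sigma_2\in[0,s]$ and $\sigma_3\in[-s,s]$, consider

$$
\begin{aligned}
\Phi\doteq{}&u(a+\sigma_1,y)-(1-\varepsilon)u'(a'+\lambda\sigma_2,y)-\varepsilon u'(a'+\sigma_3,y)\\
&-\frac{(\sigma_1-\sigma_2)^2}{2\kappa}-\varepsilon\Omega\Big(\frac{K\sigma_1}s+\frac{\sigma_3^2}{s^2}\Big)-\frac\delta{s-\sigma_1}-\delta(T-t).
\end{aligned}
$$

At a maximum point, comparison with $\sigma_3=0$ gives $\Omega\sigma_3^2/s^2\le\Omega-s$, so $|\sigma_3|<s$. As $\kappa\to0$, $\sigma_1$ stays away from $s$ and $\sigma_1-\sigma_2\to0$. We claim that, for small $\kappa$, some maximum point has $t=T$ or $\sigma_1\sigma_2=0$.

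Suppose not. Evaluate the three functions at separate points $y_1,y_2,y_3$, use $t_1$ in the last term, and subtract $(|y_1-y_2|^2+|y_1-y_3|^2)/\iota$. Along a sequence $\iota\to0$, maximum points converge to a maximum point of $\Phi$. For small $\iota$, the $\sigma_i$ are therefore interior and $t_i<T$.

We use Theorem 3.2 of Crandall et al. (1992). It states that if $u_i$ are upper semicontinuous on locally compact sets, $\Xi\in C^2$, and $\sum u_i(z_i)-\Xi$ has a local maximum, then the closed superjets of the $u_i$ at that point contain pairs $(D_{z_i}\Xi,S_i)$ with $\operatorname{diag}(S_i)\le D^2\Xi+(D^2\Xi)^2$.

This yields an element of the closed superjet of $u$ and two elements of closed subjets of $u'$. Denote their $\tau$, $t$, $x$ and $xx$ components by $q_i,e_i,p_i,Q_i$. The added penalty is invariant under simultaneous translation of the $y_i$. Hence

$$e_1+\delta=(1-\varepsilon)e_2+\varepsilon e_3,\qquad p_1=(1-\varepsilon)p_2+\varepsilon p_3,\qquad Q_1\le(1-\varepsilon)Q_2+\varepsilon Q_3.$$

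Differentiation in the $\sigma_i$, together with monotonicity in $\tau$, gives

$$q_1\ge(1-\varepsilon)\lambda q_2+\varepsilon K\Omega/s,\qquad q_2\ge0,\qquad0\le q_3\le2\Omega/s.\tag{8}$$

Combine the subsolution inequality at the first point, the supersolution inequality at the second, and (7) at the third. This eliminates the $e_i$ and $Q_i$. The $p_i$ and $q_i$ are bounded for fixed $\kappa$, so we can let $\iota\to0$.

Put $r_i\doteq L(t)^2-|p_i|^2$ and $\tilde r\doteq r_3+(1-\varepsilon)|p_2-p_3|^2$. Then $r_1=(1-\varepsilon)r_2+\varepsilon\tilde r$, and

$$H(p_1)-(1-\varepsilon)H(p_2)-\varepsilon H(p_3)=\tfrac12\varepsilon(1-\varepsilon)|B^{\mathsf T}(p_2-p_3)|^2\le C\varepsilon\tilde r^{1/2}.$$

Write $\mu_1=m(a+\sigma_1,y)$ and $\mu_2=m'(a'+\lambda\sigma_2,y)$. Since $\delta>0$ and $\Omega/s\ge1$, we obtain

$$r_1^{1/2}\Big(\frac{q_1}{\mu_1}\Big)^\theta<(1-\varepsilon)\,r_2^{1/2}\Big(\frac{q_2}{\mu_2}\Big)^\theta+\varepsilon\,\tilde r^{1/2}\Big(\frac{C\Omega}s\Big)^\theta\Big(\frac12\Big)^{\frac12-\theta},$$

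where the last factor has been inserted by enlarging $C$. By Hölder's inequality with powers $\frac12$, $\theta$ and $\frac12-\theta$, the right side is at most

$$r_1^{1/2}\Big((1-\varepsilon)\frac{q_2}{\mu_2}+\frac{C\varepsilon\Omega}s\Big)^\theta\Big(1-\frac\varepsilon2\Big)^{\frac12-\theta}.$$

The strict inequality forces $r_1>0$. Since $(\frac12-\theta)/\theta=(d-1)/2\ge\frac12$, it follows that

$$q_1/\mu_1\le e^{-\varepsilon/4}(1-\varepsilon)\,q_2/\mu_2+C\varepsilon\Omega/s.$$

For small $\kappa$, the hypothesis and the continuity of $m'$ give $\mu_1\le\lambda e^{\varepsilon/4}\mu_2$. Thus $q_1\le(1-\varepsilon)\lambda q_2+C\varepsilon\Omega/s$, with $C$ independent of $K$. Choosing $K=C+1$ contradicts (8) and proves the claim.

If $t=T$, then $\Phi\le0\le\sup(u(a)-u'(a'))$. If $\sigma_1\sigma_2=0$ along a sequence $\kappa\to0$, then $\sigma_1,\sigma_2\to0$. By semicontinuity, in both cases

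$$\limsup_{\kappa\to0}\max\Phi\le\sup\big(u(a)-u'(a')\big)+\varepsilon\Omega.$$

Now evaluate $\Phi$ at $\sigma_1=\sigma_2=\sigma$, $\sigma_3=0$, use $u'(a')\le u'(a'+\lambda\sigma)$, and let $\delta\to0$. □

Comparing a solution with a slowed-down copy of itself gives regularity in $\tau$.

**Lemma 5.** *Let $w$ be a solution of (1), let $\tau^*<\infty$, and set $\chi(r)\doteq r+\sup_{\tau\le\tau^*}\|w(\tau)-w(\tau-r)\|$. Then $\chi(r)\le r\log(1/r)$ for all small $r$.*

*Proof.* The function $\chi$ is non-decreasing and tends to $0$ at $0$. We first show that, for some $C_2\ge1$ and all small $s$,

$$\chi(r)\le C_2\,\chi(s)\Big(\frac rs+\chi(r)\log\frac1{\chi(r)}\Big),\qquad0<r\le s.\tag{9}$$

Let $0<\tau\le\tau^*$, $s'\doteq\min\{s,\tau\}$ and $\Omega\doteq s'+\|w(\tau)-w(\tau-2s')\|$. Then $\Omega\le2\chi(s)$ and $\Omega/s'\le C\chi(s)/s$. When $s'=\tau$, the latter bound uses $w(\tau)\le w^\circ+C\tau$.

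If $r\ge s'/100$, then $\|w(\tau)-w(\tau-r)\|\le\Omega\le100\,r\Omega/s'$. Otherwise apply Lemma 4 on an interval of length $s'$, with

$$u=u'=w,\qquad a=a'=\tau-s',\qquad\lambda=1-r/s',\qquad\varepsilon=10r/s'+5\Lambda(\chi(r)).$$

Its hypothesis holds by Lemma 1, and $\varepsilon\le\frac12$ for small $s$. Letting $\sigma\uparrow s'$ gives $\|w(\tau)-w(\tau-r)\|\le C\varepsilon\Omega$. The two cases together prove (9).

Taking $r=s/(4C_2)$ in (9) gives $\chi(r)\le\chi(s)/2$ for small $s$. Hence $\chi(s)=O(s^\alpha)$ for some $\alpha>0$.

Next take $s=S(r)\doteq(\log(1/r))^{-2/\alpha}$. Since $\chi(r)\ge r$, we have $C_2\chi(s)\log(1/\chi(r))\le\frac12$ for small $r$. So (9) gives

$$\chi(r)/r\le2C_2\,\chi(S(r))/S(r).$$

Applying this twice, we find $\chi(r)/r\le C/S(S(r))=O\big((\log\log(1/r))^{2/\alpha}\big)$. □

**Theorem 1.** *Under (A1)–(A4) and for $d\ge2$, system (1) has at most one solution.*

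*Proof.* Let $w,w'$ be solutions and $D(\tau)\doteq\sup_{\sigma\le\tau}\|w(\sigma)-w'(\sigma)\|$. Then $D$ is continuous and $D(0)=0$. Suppose that $D(\tau^*)>0$. For large $k$, let $a_k$ be the first time at which $D=2^{-k}$. The numbers $s_k\doteq a_k-a_{k+1}$ are positive and summable.

Apply Lemma 4 on $[a_{k+1},a_k]$ in both directions, with $\lambda=1$ and $\varepsilon=5\Lambda(2^{-k})$. By Lemmas 1 and 5,

$$2^{-k}\le2^{-k-1}+Ck\,2^{-k}\,s_k\log(1/s_k).$$

Thus $s_k\log(1/s_k)\ge c/k$, and so $s_k\ge c/(k\log k)$ for large $k$. This contradicts summability. □

## 5 Convergence of the scheme

In this section $\eta\doteq Mh^d\to0$. The runs for different $N$ are defined on one probability space, with arbitrary dependence between them.

We begin with the local picture. Put $Y_h\doteq\log(1/h)$ and $A\doteq\lceil Y_h^2/\eta\rceil$. The *window* of $n$ is the set of $k\ge1$ with $n-A<k\le n$. Its length on the $\tau$ scale is $O(hY_h^2)$. For $q>0$ and $\ell>|p|$, define

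$$Z^n_j(y)\doteq\inf\Big\{q\eta(n-k)+\frac{\ell|X-y|-p\cdot(X-y)}h\Big\}.$$

The infimum is over $k$ in the window and over all $X\in\mathbb R^d$ that represent one of the points $X^{i,k}_j$. Thus $hZ^n_j$ is the gap between a plane of gradient $p$ rising at speed $q$ and the cones of slope $\ell$ that were attached to it in the past.

The ellipsoid $\{z:\ell|z|-p\cdot z\le1\}$ has volume $\mathcal E\doteq\omega_d\ell(\ell^2-|p|^2)^{-(d+1)/2}$. For $\mu>0$ set

$$\mathcal V(s)\doteq\mathcal E\int_0^\infty(s-qa)_+^d\,da=\frac{\mathcal E\,s^{d+1}}{(d+1)q},\qquad I(Y)\doteq\int_0^Ye^{-\mu\mathcal V(s)}ds.$$

A change of variables gives

$$I(\infty)=c_d\sqrt{\ell^2-|p|^2}\,\big(q/(\ell\mu)\big)^\theta.\tag{10}$$

Write $\mathbb B(x,r)$ for a ball. The following lemma is proved in Appendix B.

**Lemma 6.** *With probability one, the following holds for each choice of rational $q,\ell,p,\mu$ as above and rational $Y,\varepsilon>0$. For all small $h$, all $|n|\le h^{-d-2}$, and all $j$ and $x$:*

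*(a) If $n\ge A$ and $m_j^{k-1}\ge\mu$ on $\mathbb B(x,h^{1/4})$ for all $k$ in the window, then $Z^n_j\le Y_h$ on $\mathbb B(x,h^{1/3})$ and $P_h(Z^n_j\wedge Y_h)(x)\le I(\infty)+\varepsilon$.*

*(b) If $m_j^{k-1}\le\mu$ on $\mathbb B(x,h^{1/4})$ for all $k$ in the window, then $P_h(Z^n_j\wedge Y)(x)\ge I(Y)-\varepsilon$.*

Fix a scenario for which Lemma 6 holds, and any sequence $h\to0$. The rest of the argument is deterministic. Define $W_h(\tau,t,\cdot)\doteq w^n_j$ and $m_h(\tau,t,\cdot)\doteq m^n_j$, where $\tau_n\le\tau<\tau_{n+1}$ and $j=\max\{1,\lceil t/h\rceil\}$. For $z=(\tau,t,x)$ let

$$\overline w(z)\doteq\limsup_{h\to0,\,z'\to z}W_h(z'),\qquad\underline w(z)\doteq\liminf_{h\to0,\,z'\to z}W_h(z'),$$

and define $\overline m,\underline m$ in the same way. The functions $\overline w,\underline w$ are non-decreasing in $\tau$ and $L(t)$-Lipschitz in $x$. By (3), they equal $F$ at $t=T$, and they are also the upper and lower limits of the $v^n_j$.

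**Lemma 7.** *Let $\varphi$ be a test function, let $z=(\tau,t,x)$ with $t<T$, and let $\mu_0>0$.*

*(i) If $\overline w-\varphi$ has a local maximum at $z$ and $\overline m(z)\le\mu_0$, then $\mathcal R\varphi\ge G(t,\nabla\varphi,\partial_\tau\varphi,\mu_0)$ at $z$.*

*(ii) If $\underline w-\varphi$ has a local minimum at $z$, $\tau>0$ and $\underline m(z)\ge\mu_0$, then the reverse inequality holds.*

*Proof.* We may assume that the extremum is strict. Write $\varphi^n_j\doteq\varphi(\tau_n,jh,\cdot)$. Along a subsequence, $v-\varphi$ attains its corresponding extremum over a fixed neighborhood of $z$ at points $(n,j,x_h)$ with $(\tau_n,jh,x_h)\to z$. Add a constant, depending on $h$, to $\varphi$ so that this extremum is zero. Then

$$\mathcal L_jw^n_{j+1}(x_h)=\varphi^n_j(x_h),\qquad\mathcal L_j\varphi^n_{j+1}(x_h)=\varphi^n_j(x_h)+h\,\mathcal R\varphi(z)+o(h),$$

the second identity by Taylor's formula. With $D\doteq(\varphi^n_{j+1}-w^n_{j+1})/h$, it follows that

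$$\min_{x'}P_hD(x')-o(1)\le\mathcal R\varphi(z)\le\max_{x'}P_hD(x')+o(1),\tag{11}$$

where $x'$ ranges over $\mathbb B(x_h,Ch)$. Since $|D|\le C/h$, the values of $D$ outside $\mathbb B(x',h^{1/3})$ contribute $o(1)$ to $P_hD(x')$. Let $y$ lie in this ball.

Put $q_0=\partial_\tau\varphi(z)$, $p_0=\nabla\varphi(z)$, $L=L(t)$ and $Z=Z^n_{j+1}$. Uniformly for $n-A\le k\le n$ and $|X-y|=O(hY_h)$,

$$\frac{\varphi^n_{j+1}(y)-\varphi^k_{j+1}(X)+L_{j+1}|X-y|}h=(q_0+o(1))\,\eta(n-k)+\frac{(L+o(1))|X-y|-p_0\cdot(X-y)}h.\tag{12}$$

*(ii)* Choose rational parameters with $q>q_0$, $|p-p_0|<\ell-L$ and $\mu<\mu_0$. Then Lemma 6(a) applies at $x'$. In particular, $Z(y)\le Y_h$ is attained at some $(k,X)$ with $|X-y|=O(hY_h)$. The cone at $X$ has height $v^k_{j+1}(X)\ge\varphi^k_{j+1}(X)$, so (12) gives $D(y)\le Z(y)$. By (11), $\mathcal R\varphi(z)\le I(\infty)$. Let the parameters tend to $(q_0,L,p_0,\mu_0)$ and use (10).

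*(i)* Now $w\le v\le\varphi$ near $z$, so $D(y)\ge0$. This settles the cases $q_0=0$ and $|p_0|=L$, in which $G=0$. Otherwise choose rational parameters with $0<q<q_0$, $|p|<\ell$, $|p-p_0|<L-\ell$ and $\mu>\mu_0$. Fix a rational $Y$ and put $R\doteq Y/(\ell-|p|)$.

The value $w^n_{j+1}(y)$ is the maximum of $w^{n-A}_{j+1}(y)$ and the values at $y$ of the cones from the window. We bound these using (12).

- We have $w^{n-A}_{j+1}(y)\le\varphi^{n-A}_{j+1}(y)\le\varphi^n_{j+1}(y)-qhY_h^2$.
- A cone whose center satisfies $|X-y|\le Rh$ has value at most $\varphi^n_{j+1}(y)-hZ(y)$.
- If $|X-y|>Rh$, take $X'$ on the segment from $y$ to $X$ with $|X'-y|=Rh$. Since $v^k_{j+1}$ is $L_{j+1}$-Lipschitz, the value of the cone is at most $v^k_{j+1}(X')-L_{j+1}|X'-y|\le\varphi^n_{j+1}(y)-hY$.

Thus $D(y)\ge Z(y)\wedge Y$. Lemma 6(b) and (11) give $\mathcal R\varphi(z)\ge I(Y)$. Let $Y\to\infty$ and conclude as before. □

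**Theorem 2.** *Assume (A1)–(A4), $d\ge2$ and $Mh^d\to0$. Then (1) has exactly one solution $w$. With $m(\tau)=\mathfrak m[w(\tau)]$, almost surely, for every $\tau^*<\infty$,*

$$\max_{0\le\tau_n\le\tau^*}\ \max_{0\le j\le N}\Big(\|w^n_j-w(\tau_n,jh,\cdot)\|+\|m^n_j-m(\tau_n,jh,\cdot)\|\Big)\longrightarrow0\qquad\text{as }h\to0.$$

*Proof.* By Theorem 1, it suffices to show that the given sequence $h\to0$ has a subsequence along which this convergence holds for some solution. By the Arzelà-Ascoli theorem, we can choose the subsequence so that $W_h(\sigma,s,\cdot)$ converges uniformly, to $U_{\sigma,s}$ say, for all rational $\sigma$ and $s$.

*Step 1: ordering of the limits.* By (3), $W_h(\tau,t,x)\le W_h(\tau',t',x)+C\sqrt{t'-t+h}$ whenever $\tau\le\tau'$ and $t\le t'$. Also, with $i_\sigma(s)\doteq\int U_{\sigma,s}\,dx$, the function $i_\sigma(s)+Cs$ is non-decreasing. For $\tau<\sigma<\tau'$ with $\sigma$ rational, and $0<t<T$, we obtain

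$$\int\overline w(\tau,t,x)\,dx\le i_\sigma(t+),\qquad\int\underline w(\tau',t,x)\,dx\ge i_\sigma(t-).$$

The one-sided limits agree for all but countably many $t$. Integrating in $t$ gives

$$\iint\overline w(\tau)\le\iint\underline w(\tau')\qquad\text{for }\tau<\tau'.\tag{13}$$

*Step 2: absence of jumps in $\tau$.* By Lemmas 2 and 7(i), Lemma 3 applies to $\overline w$ for every $\sigma\in\mathbb R$. Taking $\psi=w^\circ$ and $\sigma\uparrow0$ shows that $\overline w(0)=w^\circ$. So $\overline w$ and $\underline w$ are admissible.

Extend $\overline w$ by $F$ for $t>T$. Then (3) and Fatou's lemma give $\overline w(\sigma,t,\cdot)\le P_s\overline w(\sigma,t+s,\cdot)+Cs$. Let $\zeta_\delta$ be a smooth probability density supported in $[\delta,2\delta]$, and put

$$\psi(t,\cdot)\doteq(1-\delta)\int\zeta_\delta(s)\,P_s\overline w(\sigma,t+s,\cdot)\,ds+C\delta.$$

For $C$ large, $\psi\ge\overline w(\sigma)$. Moreover $|\nabla\psi|\le(1-\delta)L(t)$, since $L$ is non-increasing, and the derivatives of $\psi$ are bounded independently of $\sigma$. Lemma 3 and (13) give, for $\sigma<\tau$,

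$$\iint\overline w(\tau)\le\iint\overline w(\sigma)+C\delta+K_\delta(\tau-\sigma)\le\iint\underline w(\tau)+C\delta+K_\delta(\tau-\sigma).$$

Let $\sigma\uparrow\tau$ and then $\delta\to0$. For every $\tau$, we find that $\overline w(\tau)=\underline w(\tau)$ almost everywhere.

*Step 3: identification.* By Step 2, $W_h(\tau_h)\to\overline w(\tau)$ in $L^1$ whenever $\tau_h\to\tau$. Lemma 2 gives $m_h(\tau_h)\to m(\tau)\doteq\mathfrak m[\overline w(\tau)]$ uniformly. Since the sequence $\tau_h$ is arbitrary, $m$ is continuous and $m_h\to m$ locally uniformly.

By Lemma 7, $\overline w$ is a viscosity subsolution and $\underline w$ a viscosity supersolution for $m$. Lemma 4, with $a=a'=0$, $\lambda=1$ and $\varepsilon\to0$, gives $\overline w\le\underline w$. Thus $w\doteq\overline w=\underline w$ is continuous, solves (1), and is the locally uniform limit of $W_h$.

It remains to treat $j=0$, where $m^n_0=m^\circ$. By (3), the functions $v^n_0$ have the asserted limit. For $n\ge A$, Lemma 6(a) puts a center from the window within $ChY_h$ of every point, so $v_0^{n-A}-ChY_h\le w^n_0\le v^n_0$. For $n<A$, use $w^0_0\le w^n_0\le v^n_0$. □

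## 6 Remarks on accuracy, batch size and extensions

### An explicit solution

For $\tau,s\ge0$ define

$$E(\tau,s)\doteq\begin{cases}s-\tau,&s\ge(d+1)\tau,\\[2pt]\dfrac{d}{d+1}\,s\,\Big(\dfrac s{(d+1)\tau}\Big)^{1/d},&s<(d+1)\tau.\end{cases}$$

On $(0,\infty)^2$ this function is $C^1$, with $\partial_sE>0$ and $\partial_\tau E=-(\partial_sE)^{d+1}$.

Take $b=0$, $f=1$, $F=w^\circ=0$, $m^\circ=1$, a constant slope $L$, and any $B$. Then $V=T-t$, and substitution shows that the solution of (1) is

$$w=T-t-E\big(\tau/(c_d^{d+1}L^d),\,T-t\big),\qquad m=1.$$

The lower bound grows linearly in $\tau$ until it reaches the fraction $1/(d+1)$ of the minimal costs. After that, its error is proportional to $\tau^{-1/d}$.

### Accuracy of the bound and of the policy

**Corollary 1.** *In the setting of Theorem 2, the following hold for $\tau\ge1$.*

*(i) $0\le V-w(\tau)\le C(T-t)^{1+1/d}\tau^{-1/d}$. If $\mathcal Rw^\circ>0$ on $[0,T]\times\mathbb T$, then also $V-w(\tau)\ge c(T-t)^{1+1/d}\tau^{-1/d}$.*

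*(ii) If $\tau_n\to\tau$, the expected cost of the policy induced by $w^n$, given $w^n$, converges almost surely to a number $J(\tau)$ with*
$$0\le J(\tau)-\int V(0,x)\,m^\circ(x)\,dx\le C\tau^{-2/d}.$$

*Proof.* (i) By (A4), $\mathcal Rw^\circ\ge0$. Classical comparison gives $0\le V-w^\circ\le C(T-t)$, and $V-w^\circ\ge c(T-t)$ if $\mathcal Rw^\circ>0$. For $a\ge0$ and $k>0$, put $\varphi\doteq V-aE(k\tau,T-t)$. Then

$$\mathcal R\varphi=a\,\partial_sE,\qquad c\,(ak)^\theta\partial_sE\le G(t,\nabla\varphi,\partial_\tau\varphi,m)\le C(ak)^\theta\partial_sE.$$

Take $a$ large and then $k$ small, so that $\varphi(0)\le w^\circ$ and $\mathcal R\varphi\ge G$. Since $G$ is strictly increasing in $q$ when $p=\nabla V$, the function $w-\varphi+\delta\tau$ cannot have a negative minimum over $\tau\ge0$ for any $\delta>0$. Hence $w\ge\varphi$.

Similarly, $w\le\varphi$ whenever $\varphi(0)\ge w^\circ$ and $\mathcal R\varphi\le G$. This applies with $a=0$ and, in the strict case, with $a$ small and $k$ large.

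(ii) By (2) and Lemma 2, the costs converge to the cost $J(\tau)$ of the feedback $-B^{\mathsf T}\nabla w(\tau)$. Itô's formula for $V$ gives

$$J(\tau)-\int V(0,\cdot)\,m^\circ=\tfrac12\iint|B^{\mathsf T}\nabla(V-w(\tau))|^2\,m(\tau).$$

The same two results show that $\mathcal Rw(\tau)\ge0$ in distributions. By concavity of $H$, the nonnegative function $u\doteq\|V-w(\tau)\|-(V-w(\tau))$ satisfies

$$\partial_tu+\tfrac12\Delta u+\nabla_pH(t,x,\nabla V)\cdot\nabla u\ge0.$$

Testing with $u$, after mollification, gives $\iint|\nabla u|^2\le C\|u\|^2$. Now use (i) and (5). □

### Large batches

The limit in Theorem 2 is the same for all $M=o(h^{-d})$. With such batches, $o(h^{-(d+1)})$ trajectories leave the initial subsolution asymptotically unchanged. The restriction on $M$ is sharp up to a logarithm.

**Proposition 1.** *If $Mh^d/\log(1/h)\to\infty$, then $\max_j\|w^1_j-V^h_j\|\to0$ almost surely, where $V^h$ is the value function of the discrete problem.*

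*Proof.* By Lemma 2 and (5), $m^0_j\ge c$ for small $h$. Fix $\delta>0$ and divide $\mathbb T$ into cubes with side comparable to $\delta h$. The probability that some cube contains no center at some step $j$ is at most $C_\delta h^{-d-1}\exp(-c\delta^dMh^d)$, which is summable in $N$. Outside this event, $w^1_j\ge\mathcal L_jw^1_{j+1}-C\delta h$ for all $j<N$. Backward induction gives $V^h-C\delta\le w^1\le V^h$. □

### Limitations

The condition $d\ge2$ supplies the factor $e^{-\varepsilon/4}$ in Lemma 4. The quadratic form of $H$ permits the integration by parts behind Lemma 1. Assumption (A3) and compactness give (5). We do not prove a limit theorem for $d=1$, for general Hamiltonians, for a diffusion started at a point, or for $M$ of exact order $h^{-d}$.

## Appendix

### A Estimates for the state densities

*Proof of Lemma 1.* We use the bounds $\|\nabla P_s\varphi\|\le Cs^{-1/2}\|\varphi\|$ and $\|D^2P_s\varphi\|\le Cs^{-1}\|\varphi\|$, together with

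$$\int_0^T\min\{s^{-1/2},r/s\}\,ds\le Cr\log(1/r).\tag{14}$$

Let $m=\mathfrak m[u]$ and $m'=\mathfrak m[u']$, with drifts $\beta,\beta'$, and let $e=u-u'$. By (4) and (14), $|m(t,x)-m(t,x')|\le Cr\log(1/r)$ for $|x-x'|\le r$. The spatial mollification $m_r$ at scale $r$ therefore satisfies $\|m-m_r\|\le Cr\log(1/r)$ and $\|\nabla m_r\|\le C\log(1/r)$. Write

$$\beta m-\beta'm'=\beta'(m-m')-BB^{\mathsf T}\big[(m-m_r)\nabla e-e\nabla m_r+\nabla(m_re)\big].$$

The first two terms in brackets are $O(r\log(1/r))$. Since $\|m_re\|\le Cr$ and $\|\nabla(m_re)\|\le C$, the third satisfies

$$\|\operatorname{div}P_s(BB^{\mathsf T}\nabla(m_re))\|\le C\min\{s^{-1/2},r/s\}.$$

Thus

$$\|m(t)-m'(t)\|\le Cr\log(1/r)+C\int_0^t(t-s)^{-1/2}\|m(s)-m'(s)\|\,ds.$$

The singular Gronwall inequality and (5) finish the proof. □

*Proof of Lemma 2.* The convergence of gradients comes from an $L^1$ bound on the residual (cf. Boccardo and Murat, 1992). Drop the superscript $h$. By (2), $r_j\doteq P_hu_{j+1}-u_j+Ch\ge0$. Integrating and summing gives $\sum_j\|r_j\|_{L^1}\le C$. Moreover,

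$$u_j=P_{kh}u_{j+k}+Ckh-\sum_{i<k}P_{ih}r_{j+i}.$$

Hence

$$h\sum_{j\le N-k}\big\|\nabla P_hu_j-\nabla P_{(k+1)h}u_{j+k}\big\|_{L^1}\le Ch\sum_{i<k}((i+1)h)^{-1/2}\le C\sqrt{kh}.$$

Let $kh\to\delta>0$. Then $\nabla P_{(k+1)h}u_{j+k}$ converges in $L^1([0,T-\delta]\times\mathbb T)$ to $P_\delta\nabla u(t+\delta,\cdot)$. The remaining time strip contributes $O(\delta)$. Letting $\delta\to0$ proves convergence of the gradients. By (2), the induced drifts $\beta_j$ converge in $L^1$ to $b-BB^{\mathsf T}\nabla u$.

For any feedback policy, with drifts $\beta_j$, the Euler densities satisfy

$$m_j(x)=P_{jh}m^\circ(x)+\sum_{i<j}\int_{\mathbb R^d}\big[g_{(j-i)h}(x-y-h\beta_i(y))-g_{(j-i)h}(x-y)\big]\,m_i(y)\,dy.$$

With $s=(j-i)h$, the bracket is bounded in absolute value by $Chs^{-1/2}g_{2s}(x-y)$. Induction gives $\|m_j\|\le2\|m^\circ\|e^{Kjh}$ for a large constant $K$, which is the uniform bound.

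The terms with $s<\delta$ sum to $O(\sqrt\delta)$. The other terms sum to

$$-h\sum_{i:\,(j-i)h\ge\delta}\operatorname{div}P_{(j-i)h}(\beta_im_i)+O_\delta(h),$$

and this sum is Lipschitz in $(jh,x)$ with a constant depending only on $\delta$. The densities are therefore asymptotically equicontinuous. Under the induced policies, each uniform limit point solves (4), and so equals $\mathfrak m[u]$. □

### B A law of large numbers for cones

*Proof of Lemma 6.* Fix the rational parameters. The Gaussian averages in the lemma are $CY_hh^{-1/2}$-Lipschitz in $x$. It therefore suffices to treat $x$ in a grid of mesh $h$, with the density hypothesis on $\mathbb B(x,h^{1/4}/2)$ and the pointwise conclusion on $\mathbb B\doteq\mathbb B(x,2h^{1/3})$. There are polynomially many triples $(n,j,x)$. By the Borel-Cantelli lemma, it is enough to bound the probability of failure for each triple by $e^{-cY_h^2}$.

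Fix a triple and write $Z=Z^n_j$. List the points $X^{i,k}_j$ of the window chronologically, with index $l$. Given all earlier trajectories, each has density $m^{k-1}_j$. Whenever this density violates the hypothesis, replace the point, in the definition of $Z$ only, by an independent point whose density satisfies it. This changes nothing on the event that the hypothesis holds. We may thus assume that it holds surely.

Let $y\in\mathbb B$ and $s\le Y_h$. The event $\{Z(y)\le s\}$ occurs if and only if, for some $l$, the $l$-th point lies in

$$S_l(y,s)\doteq\{X:\ \ell|X-y|-p\cdot(X-y)\le h(s-q\eta(n-k))\},$$

where $k$ is the iteration of that point. These sets lie within $C_3hY_h$ of $y$. Their total volume is

$$\sum_l|S_l(y,s)|=\mathcal E\eta\sum_k(s-q\eta(n-k))_+^d.$$

This Riemann sum is at most $\mathcal V(s)+\mathcal E\eta s^d$. For $n\ge A$ and small $h$, it is at least $\mathcal V(s)$.

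Call $y_1,\dots,y_r\in\mathbb B$ *separated* if their mutual distances exceed $2C_3hY_h$. The sets $S_l^i\doteq S_l(y_i,s_i)$ are then disjoint for different $i$.

In case (a), successive conditioning gives, for separated points,

$$\mathbf P\big(Z(y_i)>s_i\text{ for all }i\big)\le\prod_l\Big(1-\mu\sum_i|S^i_l|\Big)\le\prod_ie^{-\mu\mathcal V(s_i)}.\tag{15}$$

In case (b), put $\pi_{i,l}\doteq1-\prod_{l'\ge l}(1-\mu|S^i_{l'}|)$. Say that $i$ is *hit* at step $l$ if the $l$-th point lies in $S^i_l$. Let $R_l$ be the set of indices not hit before step $l$, and $U_l\doteq\prod_{i\in R_l}\pi_{i,l}$. Each point hits at most one index, so

$$
\begin{aligned}
\mathbf E[U_{l+1}\mid\text{past}]&\le\prod_{i\in R_l}\pi_{i,l+1}+\sum_{i\in R_l}\mu|S^i_l|(1-\pi_{i,l+1})\prod_{i'\in R_l\setminus\{i\}}\pi_{i',l+1}\\
&\le\prod_{i\in R_l}\big(\pi_{i,l+1}+\mu|S^i_l|(1-\pi_{i,l+1})\big)=U_l.
\end{aligned}
$$

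The final value of $U$ is the indicator that all indices have been hit. Hence, uniformly for $s_i\le Y$,

$$\mathbf P\big(Z(y_i)\le s_i\text{ for all }i\big)\le\prod_i\pi_{i,1}\le\prod_i\big(1-e^{-\mu\mathcal V(s_i)}+o(1)\big).\tag{16}$$

In case (a), set $\xi\doteq Z\wedge Y_h$ and $a\doteq I(\infty)$. In case (b), set $\xi\doteq Y-Z\wedge Y$ and $a\doteq Y-I(Y)$. In both cases $0\le\xi\le Y_h$ for small $h$. Integrating (15) or (16) over the $s_i$ gives

$$\mathbf E\prod_{i\le r}\xi(y_i)\le(a+o(1))^r$$

for separated points, with $o(1)$ independent of $r$.

Let $\nu$ be the restriction of $N(x,hI)$ to $\mathbb B$. The omitted mass is smaller than any power of $h$. For arbitrary $y_1,\dots,y_r\in\mathbb B$, bound $\xi(y_i)$ by $Y_h$ whenever $y_i$ lies within $2C_3hY_h$ of an earlier point. The remaining points are separated. A ball of that radius has $\nu$-measure at most $CY_h^dh^{d/2}$. Integration in the order $y_r,\dots,y_1$ therefore gives

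$$\mathbf E\Big(\int\xi\,d\nu\Big)^r\le\big(a+o(1)+CrY_h^{d+1}h^{d/2}\big)^r.$$

With $r=\lceil Y_h^2\rceil$, Markov's inequality yields $\mathbf P(\int\xi\,d\nu>a+\varepsilon/2)\le e^{-cY_h^2}$. This proves both statements about averages.

Finally, in case (a), $Z$ is $2\ell/h$-Lipschitz, and (15) gives $\mathbf P(Z(y)>Y_h-1)\le e^{-cY_h^{d+1}}$. A union bound over an $h/(2\ell)$-net of $\mathbb B$ proves the pointwise statement. □
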